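# Faster-than-Euclidean Min-Max Optimization in Hyperbolic and Spherical Spaces under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional Euclidean space, deterministic first-order methods need $\Omega(1/\varepsilon)$ queries to solve a convex-concave min-max problem to duality gap $\varepsilon$, even if the payoff is bilinear. Riemannian methods have so far aimed at matching this rate. We show that curvature makes it possible to beat it.

Let each player choose from a compact geodesically convex subset of a hyperbolic space or a sphere of curvature $\pm1$, with diameter at most $3/2$ in the spherical case. Suppose that, on a fixed neighborhood of these sets, the payoff is geodesically convex-concave and has bounded derivatives up to order $p+1$. We give a deterministic method that uses $\widetilde O(\varepsilon^{-5/6})$ first-order queries if $p=2$ and $\widetilde O(\varepsilon^{-3/4})$ if $p=3$, independently of the dimension.

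We also prove that, for every $p\ge1$, deterministic methods need $\Omega(\varepsilon^{-1/2-1/(3p-1)})$ queries on these spaces in high dimension. So both curvature and higher-order smoothness are needed for the speedup. For $p\geq 2$ the optimal exponent remains open.

## 1 Introduction

Research on Riemannian acceleration measures its progress against Euclidean rates. For smooth geodesically convex (g-convex) minimization, local and eventual acceleration came first [ZS18, AS20]. Martínez-Rubio [Mar22] then obtained global acceleration in hyperbolic and spherical spaces, and methods for bounded curvature followed [KY22]. Their guarantees are worse than the Euclidean ones by geometric factors, and some loss is unavoidable [HM21, CB22, CB23, Cri26, WZZ+26].

Min-max optimization has developed in the same way. The optimal Euclidean complexity for smooth convex-concave problems is $\Theta(1/\varepsilon)$ [Nem92, Nem04, OX21]. A sequence of Riemannian methods approached this rate [ZZS23, JLV22, MRCP23] until it was matched up to logarithms [RMP25].

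The Euclidean lower bound, however, comes from bilinear payoffs, and a space of constant nonzero curvature and dimension at least two has no nonconstant affine functions. The lack of affine lower bounds is the main obstacle in [Mar22]. It also restricts the problems that an algorithm can face, which raises the question:

*Can curvature make first-order methods polynomially faster than they can be in Euclidean space?*

We show that it can for min-max problems, provided that the payoff is smooth enough. Below, $p+1$ is the number of bounded derivatives, as in Definition 1.

* *Acceleration beyond the Euclidean bound.* When both players move in hyperbolic or spherical spaces, $\widetilde O(\varepsilon^{-1/2-1/(p+1)})$ first-order queries suffice for $p\in\{2,3\}$, in every dimension (Theorem 6). The gap after $T$ queries is therefore $\widetilde O(T^{-6/5})$ or $\widetilde O(T^{-4/3})$. Under the same assumptions, the best deterministic Euclidean rate is $1/T$.
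* *Lower bounds.* On the same spaces, deterministic methods need $\Omega(\varepsilon^{-1/2-1/(3p-1)})$ queries in high dimension (Theorem 7). With Lipschitz gradients alone the exponent is $1$. For no finite $p$ does it fall to $1/2$, the exponent of minimization.

**Structure of the paper.** The rest of this section fixes the setting and reviews earlier work. Section 2 presents the method and Section 3 the lower bound. Their proofs are in Appendices A and B. Appendix C proves the two geometric lemmas.

**Basic Geometric Definitions.** For $K\in\{-1,1\}$, equip $\mathbb R\times\mathbb R^n$ with the form $\langle (a,u),(b,v)\rangle_K=Kab+\langle u,v\rangle$. The space of curvature $K$ is $\{x:\langle x,x\rangle_K=K\}$, restricted to the upper sheet if $K=-1$. Its unit-speed geodesics satisfy $\ddot\gamma=-K\gamma$. We write $\operatorname{sn},\operatorname{cs},\operatorname{tn}$ for $\sin,\cos,\tan$ if $K=1$, and for their hyperbolic versions if $K=-1$.

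Given a center $c$, choose coordinates in which $c=(1,0)$ and put
$$\nu(h)=\sqrt{1+K|h|^2},\qquad \pi(h)=(1,h)/\nu(h).$$
The inverse of $\pi$ is the *geodesic map* at $c$, that is, the gnomonic or Beltrami–Klein projection. It sends geodesics to straight lines, and $|h|=\operatorname{tn}d(c,\pi(h))$. The map $\pi$ is $2$-bi-Lipschitz on $\{|h|\le1/10\}$. Its inverse is $200$-Lipschitz on the hyperbolic space and on the spherical ball of radius $3/2$ about $c$; see [Mar22].

**Notation.** Each of $\mathcal M,\mathcal N$ is a hyperbolic space or a sphere of curvature $\pm1$. The sets $X\subset\mathcal M$ and $Y\subset\mathcal N$ are known, compact and g-convex, with diameter at most $D$. A set in a sphere is assumed to have diameter at most $3/2$. We write $X^+,Y^+$ for their open $\delta_0$-neighborhoods, where $\delta_0$ is a small absolute constant fixed in Appendix B. Closed balls are denoted by $\bar B(c,\rho)$.

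Constants in $O(\cdot)$ and $\asymp$ do not depend on the dimensions, and $\widetilde O(\cdot)$ omits powers of $\log((2+D)L/\varepsilon)$.

**Definition 1 (Smooth g-convex-concave payoffs).** A $C^{p+1}$ function $f:X^+\times Y^+\to\mathbb R$ belongs to $\mathcal F_p(L)$ if:

1. every $f(\cdot,y)$ is convex along geodesic segments in $X^+$, and every $f(x,\cdot)$ is concave along geodesic segments in $Y^+$;
2. its derivatives of orders $1,\dots,p+1$ along unit-speed geodesics of $\mathcal M\times\mathcal N$ are at most $L$ in absolute value.

A query returns $f$ and $\nabla f$ at a point of $X^+\times Y^+$. We seek $(x,y)\in X\times Y$ with
$$\operatorname{Gap}(x,y):=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y)\le\varepsilon .$$
We count queries only. Between queries, our method solves explicit convex programs and affine monotone variational inequalities over known sets.

Curvature $K\neq0$ reduces to $\pm1$ by rescaling. If the $j$-th derivatives are bounded by $L_j$, this gives $L=\max_jL_j|K|^{-j/2}$. Our guarantee thus disappears as $K\to0$, as it must.

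**Comparison with Related Work.** Table 1 summarizes the rates. We know of no earlier dimension-free first-order bound of order $o(1/\varepsilon)$ for general g-convex-concave problems, under any smoothness assumption. The lower bounds on curved spaces that we know of are inherited from minimization.

| Result | Space | Smoothness | Queries |
|---|---|---|---|
| [Nem92, Nem04, OX21] | Euclidean | every $p\geq1$ | $\Theta(\varepsilon^{-1})$ |
| [ZZS23], unconstrained | bounded curvature | $p=1$ | $O(\varepsilon^{-1})$ |
| [MRCP23, RMP25] | Hadamard, bounded curvature | $p=1$ | $\widetilde O(\varepsilon^{-1})$ |
| **Theorem 6** | $K=\pm1$ | $p=2$ | $\widetilde O(\varepsilon^{-5/6})$ |
| **Theorem 6** | $K=\pm1$ | $p=3$ | $\widetilde O(\varepsilon^{-3/4})$ |
| **Theorem 7** | $K=\pm1$ | $p=1,2,3$ | $\Omega(\varepsilon^{-1}),\ \Omega(\varepsilon^{-7/10}),\ \Omega(\varepsilon^{-5/8})$ |

*Table 1: Deterministic, dimension-free first-order complexity, with all parameters other than $\varepsilon$ fixed.*

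The absence of affine functions is classical [Inn82]. Criscitiello and Boumal [CB23] showed that the Hessian of a $C^3$ g-convex function on hyperbolic space can vanish only where its gradient does. Lemma 3 is a quantitative statement in this spirit, which needs near-linearity along just one segment. Benefits of negative curvature have been studied for a different problem, horospherically convex minimization [CK25, Han26].

From [Mar22] we take geodesic maps, the reduction to small balls, and a minimization subroutine. Solving ball subproblems through Hessian stability follows [CJJ+20], and our proof of stability for $p=3$ uses an observation of Nesterov [Nes21]. Implicit steps were used for Riemannian min-max problems in [RMP25]. Higher-order smoothness is known to help first-order methods in Euclidean nonconvex minimization [CDHS17].

## 2 Algorithms

We normalize $L=1$ and assume $\varepsilon\le1$. The first lemma says that, after multiplication by $\nu$, the geodesic map nearly preserves convexity wherever the function is close to zero. We use $\pi$ and $\nu$ for both factors, with argument $h$ for $\mathcal M$ and $k$ for $\mathcal N$.

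**Lemma 2.** a) If $F$ is $C^2$ near $\pi(h)$, $\hat F=\nu\cdot(F\circ\pi)$ and $\dot x=D\pi(h)w$, then
$$D^2\hat F(h)[w,w]=\nu(h)\big(\nabla^2F[\dot x,\dot x]+KF\,\|\dot x\|^2\big).$$
b) Let $f\in\mathcal F_p(1)$ with $p\le3$. At points of its domain with $|h|,|k|\le1/10$, the derivatives of orders $1,\dots,p+1$ of $f(\pi(h),\pi(k))$ are $O(1)$. Those of $\nu(h)\nu(k)f(\pi(h),\pi(k))$ are $O(1+|f|)$.

The second lemma is the source of the speedup. If a g-convex function is nearly affine along a long segment, its slope across the segment is controlled by its curvature across it.

**Lemma 3 (Rigidity).** Let $x_0,x_1$ be at distance $\ell\le1$, and let $e$ be a unit vector that is $\langle\cdot,\cdot\rangle_K$-orthogonal to both. Let $0<s_0\le\ell/2$. For $|s|\le s_0$ put $x_i^s=(x_i+se)/\sqrt{1+Ks^2}$. Let $F$ be differentiable and convex along all segments $[x_0^s,x_1^{s'}]$, and write $F_i(s)=F(x_i^s)$. Suppose that, for $i=0,1$ and $|s|\le s_0$:

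1. on $[x_0,x_1]$, $F$ lies at most $J$ below its secant;
2. $F_i(s)\le F_i(0)+sF_i'(0)+J$;
3. $s_0^2|F_i(s)|\le J$.

Then $s_0|F_i'(0)|=O(J/\ell^2)$ for $i=0,1$.

The method works in stages. A stage starts with *anchors* $x^\circ\in X$ and $y^\circ\in Y$ and a number $\Delta>\varepsilon/2$. After subtracting a known constant from $f$, they satisfy
$$f(x^\circ,\cdot)\le\Delta\ \text{ on }Y,\qquad f(\cdot,y^\circ)\ge-\Delta\ \text{ on }X.\tag{1}$$
The stage replaces one anchor so that its inequality holds with $\Delta/2$. For a sufficiently small absolute constant $c_0$, set
$$\rho=c_0\,\varepsilon^{1/(p+1)},\qquad\kappa=1+\rho^2/\varepsilon .$$

**Definition 4.** A *reply at* $c_x\in X$ is a list of at most four points $y_j\in Y$ such that $\max_jf(\cdot,y_j)\ge-\Delta/4$ on $X\cap\bar B(c_x,\rho)$. A *reply at* $c_y\in Y$ is a list of at most four points $x_j\in X$ such that $\min_jf(x_j,\cdot)\le\Delta/4$ on $Y\cap\bar B(c_y,\rho)$.

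Our bound on the cost of a reply decreases as the centers move away from the anchors.

**Proposition 5.** Let $f\in\mathcal F_p(1)$ with $p\in\{2,3\}$, and assume (1). Given $c_x\in X$ and $c_y\in Y$, let
$$r=\min\big\{1,\ \max\{\rho,\ d(c_x,x^\circ),\ d(c_y,y^\circ)\}\big\}.$$
With $\widetilde O(\sqrt\kappa/r^2)$ queries one can find a reply at $c_x$ or a reply at $c_y$.

Aggregating replies gives the main result.

**Theorem 6 (Min-Max Acceleration).** Let $X,Y$ be as in Section 1, let $p\in\{2,3\}$ and let $0<\varepsilon\le L$. For every $f\in\mathcal F_p(L)$, Algorithm 1 returns a point of $X\times Y$ with gap at most $\varepsilon$ after
$$\widetilde O\Big((1+D^2)\,(L/\varepsilon)^{\frac12+\frac1{p+1}}\Big)$$
queries.

> **Algorithm 1: Curvature-Accelerated Min-Max** (for $L=1$)
>
> 1. Pick any $x^\circ\in X$ and $y^\circ\in Y$. Set $\underline v=f(x^\circ,y^\circ)-D$ and $\overline v=f(x^\circ,y^\circ)+D$.
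> 2. If $\overline v-\underline v\le\varepsilon$, return $(x^\circ,y^\circ)$. Otherwise set $\Delta=(\overline v-\underline v)/2$, and use $f-(\overline v+\underline v)/2$ during this stage.
> 3. Start the search of Appendix A.1 in $X$ from $x^\circ$, and its mirror image in $Y$ from $y^\circ$.
> 4. Run each search until it asks for a reply at its current center. Apply Proposition 5 to the two centers, and resume the search that receives the reply. Repeat until one search finishes.
> 5. If the search in $X$ finished with output $\bar y$, set $y^\circ\gets\bar y$ and $\underline v\gets\underline v+\Delta/2$. If the search in $Y$ finished with output $\bar x$, set $x^\circ\gets\bar x$ and $\overline v\gets\overline v-\Delta/2$. Go to step 2.

### 2.1 Proof sketch of Theorem 6

Solving the game on two balls of radius $\rho$ gives a reply. With an extragradient method this costs about $\kappa$ queries. A search needs about $\rho^{-2}$ replies, so this yields the usual $1/\varepsilon$.

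The cost is $\kappa$ rather than $\sqrt\kappa$ because of the mixed block of the Hessian. To control it, we couple two copies of the local game, one of them shifted toward the anchor. We solve two weighted sums of these copies to increasing accuracy. As long as neither yields a reply, $f$ must be nearly affine along the segment between the copies, whose length is of order $r$.

Lemma 3 then bounds the mixed block by $O(r^{-2})$ times the regularized diagonal blocks, except for a part of rank two. Preconditioning with the diagonal blocks gives the cost $\sqrt\kappa/r^2$.

Finally, we arrange the searches so that only $O(r^2/\rho^2)$ replies are requested at scale $r$. Every scale up to $1$ then costs $\widetilde O(\sqrt\kappa/\rho^2)=\widetilde O(1/(\rho\sqrt\varepsilon))$.

## 3 Lower Bounds

The next result limits how much the absence of bilinear payoffs can help.

**Theorem 7.** For each integer $p\ge1$ there is $c_p>0$ with the following property. Let $0<\varepsilon\le c_pL$. Let $\mathcal M,\mathcal N$ have curvatures in $\{-1,1\}$ and dimension $n\ge3L/\varepsilon+3$. There are balls $X,Y$, whose radii are absolute constants, on which every deterministic algorithm that guarantees gap at most $\varepsilon$ for all $f\in\mathcal F_p(L)$ makes
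$$\Omega_p\Big((L/\varepsilon)^{\frac12+\frac1{3p-1}}\Big)$$
queries in the worst case.

For $p=1$, this shows that the dependence on $\varepsilon$ in [MRCP23, RMP25] is optimal on hyperbolic spaces, up to logarithms.

The proof starts from a bilinear game that remains bounded on sequences of bounded variation. Curvature spoils its convexity only in proportion to its size, so a total variation penalty can repair it. We use resisting oracles [NY83], smoothing by convolution [AH18], and quadratic links that lengthen a chain [CDHS21]. The number of nonlinear links is $\varepsilon^{-2/(3p-1)}$, which is also the complexity of Euclidean $p$-th order min-max methods, up to logarithms [CZL+26, ZCP+26].

## 4 Conclusion

For payoffs with three or four bounded derivatives, min-max optimization in hyperbolic and spherical spaces has a smaller complexity exponent than in Euclidean space. With only two bounded derivatives it does not.

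We have not determined the optimal exponents. They lie in $[7/10,5/6]$ for $p=2$ and in $[5/8,3/4]$ for $p=3$. Our proof uses constant nonzero curvature in both factors, so the cases of variable curvature and of one flat factor remain open. So does a lower bound for randomized methods.

## Appendix A. Acceleration. Proofs of Theorem 6 and Proposition 5

We write as if strongly convex and strongly monotone subproblems were solved exactly. Their solvers converge linearly, so an error $(\varepsilon/(2+D))^{C}$, for a large constant $C$, costs only a logarithmic factor. Such errors enter the potential inequalities below additively, with polynomial coefficients, and the conclusions drawn from the tests have slack. Hessian-vector products are computed to the same precision from differences of gradients, which is possible because third derivatives are bounded.

We use the following consequence of the tilted-convexity lemma and the constrained accelerated method of [Mar22].

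**Fact 8.** Let $Q\subset\bar B(c,1/10)$ be closed and g-convex, with diameter $R$. Let $F$ be g-convex on $Q$, and let $F\circ\pi$ have $\Lambda$-Lipschitz gradient. Then an $\varepsilon'$-minimizer of $F$ over $Q$ can be found with $\widetilde O(1+\sqrt{\Lambda R^2/\varepsilon'})$ queries. The Lipschitz constant of $F$ enters only through the logarithms.

If $F$ is also $\mu$-strongly g-convex, restarting on sets of halving diameter locates its minimizer with $\widetilde O(1+\sqrt{\Lambda/\mu})$ queries.

### A.1 The search. Proof of Theorem 6

Let $j^*=\max\{0,\lceil\log_2(D/\rho)\rceil\}$, $\varepsilon'=\Delta/(4j^*+8)$ and $X_j=X\cap\bar B(x^\circ,2^j\rho)$. Successive geodesic interpolation turns points $y_t\in Y$ and probability weights $w_t$ into a point $\bar y\in Y$ with $f(\cdot,\bar y)\ge\sum_t w_tf(\cdot,y_t)$. We call $\bar y$ their *average*.

**Merging a reply.** Let $(y_j)$ be a reply at $c$, and let $Q=X\cap\bar B(c,\rho)$. The vectors that dominate $(f(x,y_j))_j$ for some $x\in Q$ form a convex set. No vector in it has all its entries below $-\Delta/4$. By separation, the concave function
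$$\psi(w)=\min_{x\in Q}\sum_jw_jf(x,y_j)$$
has maximum at least $-\Delta/4$ on the simplex.

Fact 8 provides $\varepsilon'/4$-approximate values and supergradients of $\psi$ with $\widetilde O(\sqrt\kappa)$ queries. The ellipsoid method, in dimension at most three, finds an $\varepsilon'$-maximizer with logarithmically many such calls [NY83]. Averaging gives a single point $y$ with $f(\cdot,y)\ge-\Delta/4-\varepsilon'$ on $Q$.

**One step.** Suppose that $c\in X_j$ and that $F=f(\cdot,y)$ is at least $a$ on $X\cap\bar B(c,\rho)$. Let $c_\lambda$ minimize $F+\frac\lambda2d(\cdot,c)^2$ over $X_j$, and put $s_\lambda=d(c_\lambda,c)$. The function $\frac12d(\cdot,x)^2$ is $\frac1{10}$-strongly g-convex on $X$, since $\frac32\cot\frac32>\frac1{10}$. Together with optimality, this gives, for all $x\in X_j$,
$$F(x)-F(c_\lambda)\ge\lambda\langle\operatorname{Exp}^{-1}_{c_\lambda}c,\operatorname{Exp}^{-1}_{c_\lambda}x\rangle\ge\frac\lambda2\Big(d(c_\lambda,x)^2-d(c,x)^2+\frac{s_\lambda^2}{10}\Big).\tag{2}$$
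The first inequality at $x=c_{\lambda/2}$ and the minimality of $c_{\lambda/2}$ imply $s_{\lambda/2}^2-s_\lambda^2\le4s_\lambda(s_\lambda+s_{\lambda/2})$. Hence $s_{\lambda/2}\le5s_\lambda$. Also $s_\lambda\le2/\lambda$, because $F$ is $1$-Lipschitz.

Let $\lambda_0=\varepsilon'/\rho^2$. Start from the smallest $\lambda=2^l\lambda_0\ge20/\rho$ with $l\ge0$, and halve it until $s_\lambda\ge\rho/10$ or $\lambda=\lambda_0$. Every minimizer encountered lies in $\bar B(c,\rho)$, so each costs $\widetilde O(\sqrt\kappa)$ queries. The last one becomes the next center $c^+$. Since $F(c^+)\ge a$, (2) gives
$$\frac2\lambda\big(F(x)-a+\varepsilon'\big)\ge d(c^+,x)^2-d(c,x)^2+\frac{\rho^2}{2000}\qquad(x\in X_j).\tag{3}$$

**The search.** It consists of rounds $j=0,\dots,j^*$. Round $j$ starts at $x^\circ$ and takes $2000\cdot4^j$ steps in $X_j$, with $a=-\Delta/4-(j+1)\varepsilon'$. It outputs the average $\bar y_j$ of the points $y$ that it used, with weights proportional to $1/\lambda$. Summing (3) and using $d(x^\circ,x)^2\le4^j\rho^2$, we obtain
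$$f(\cdot,\bar y_j)\ge-\Delta/4-(j+2)\varepsilon'\quad\text{on }X_j.$$

The point $y$ for a step is chosen as follows. If $j\ge2$ and $d(c,x^\circ)\le2^{j-2}\rho$, then $X\cap\bar B(c,\rho)\subset X_{j-1}$, and we use $\bar y_{j-1}$. Otherwise we ask for a reply at $c$ and merge it. The final output satisfies $f(\cdot,\bar y_{j^*})\ge-\Delta/2$ on $X$.

**Proof of Theorem 6.** By the last inequality and its mirror image, each stage preserves (1) and multiplies $\Delta$ by $3/4$. So the output has gap at most $\varepsilon$, and there are $O(\log(2+D/\varepsilon))$ stages.

Charge each call of Proposition 5 to the step that receives the reply. If this step is in round $j$, then $r\ge\min\{1,2^j\rho/4\}$, wherever the other center is. A stage therefore costs
$$\widetilde O\Big(\sqrt\kappa\sum_{j=0}^{j^*}4^j\big(1+4^{-j}\rho^{-2}\big)\Big)=\widetilde O\Big(\frac{(1+D^2)\sqrt\kappa}{\rho^2}\Big)=\widetilde O\Big(\frac{1+D^2}{\rho\sqrt\varepsilon}\Big).\qquad\blacksquare$$

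### A.2 The local problem

The rest of this appendix proves Proposition 5. Exchanging the players and the sign of $f$ if necessary, assume $d(c_x,x^\circ)\ge d(c_y,y^\circ)$. If $|f(c_x,c_y)|\ge1$, one center is already a reply at the other. So assume $|f(c_x,c_y)|<1$.

**Two copies of the game.** Use the geodesic maps at $c_x$ and $c_y$. Let $H,H'$ be the images of $X\cap\bar B(c_x,\rho)$ and $Y\cap\bar B(c_y,\rho)$, which are convex. Let $h^\circ$ be the image of $x^\circ$, so that $|h^\circ|\le15$. With $\theta=10^{-5}$, put
$$h^0=h,\qquad h^1=(1-\theta)h+\theta h^\circ,\qquad x_i(h)=\pi(h^i),$$
$$\phi_i(h,k)=\nu(h^i)\,\nu(k)\,f(x_i(h),\pi(k)),\qquad i=0,1.$$
For $z=(h,k)$ with $|z|=O(\rho)$, the factors $\nu$ lie in $[0.99,1.01]$. By Lemma 2, the derivatives of $\phi_i$ up to order $p+1$ are $O(1)$ there.

For $h\in H$, the point $x_1(h)$ lies on $[x_0(h),x^\circ]\subset X$, at some fraction $t$ of its length. The Lipschitz bounds on $\pi$ and $\pi^{-1}$ give $t\le400\theta\le1/100$. By convexity and (1),
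$$f(x_1(h),y)\le(1-t)f(x_0(h),y)+t\Delta\qquad(y\in Y).$$
This has two consequences at each point of $H\times H'$:
$$\max_i\phi_i(h,k)\ge-\Delta/20\ \Longrightarrow\ f(\pi(h),\pi(k))\ge-\Delta/4,\tag{4}$$
$$\phi_1\le\alpha\phi_0+\Delta/50\quad\text{for some }\alpha\in[0.9,1.1].\tag{5}$$

**Removing large values.** Let $l_i=a_i+\langle g_i,h\rangle+\langle g_i',k\rangle$ be the linearization of $\phi_i$ at $0$. Then $|\phi_i-l_i|\le C_0\rho^2$ on $H\times H'$, for an absolute constant $C_0$. Let $k_i$ maximize $\langle g_i',\cdot\rangle$ on $H'$, and let $h_i$ minimize $\langle g_i,\cdot\rangle$ on $H$. Define
$$U=\{h\in H:\ l_i(h,k_i)\le C_0\rho^2,\ i=0,1\},\qquad U'=\{k\in H':\ l_i(h_i,k)\ge-C_0\rho^2,\ i=0,1\}.$$
If $h\in H\setminus U$, then $\phi_i(h,k_i)>0$ for some $i$. By (4), the points $\pi(k_0),\pi(k_1)$ satisfy the reply condition outside $U$. Likewise, $x_0(h_0),x_1(h_1)$ satisfy it outside $U'$. We include the appropriate pair in every reply.

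We are done if $U$ or $U'$ is empty. Otherwise let $Z=U\times U'$ and fix $\bar z=(\bar h,\bar k)\in Z$. On $Z$ we have $l_i(h_i,k)\le l_i(h,k)\le l_i(h,k_i)$, so $|l_i|\le C_0\rho^2$. Thus $Z$ has diameter $O(1)$ in the norm
$$\|(h,k)\|_E^2=\frac{|h|^2+|k|^2}{\rho^2}+\sum_{i=0}^1\frac{\langle g_i,h\rangle^2+\langle g_i',k\rangle^2}{\rho^4},$$
whose matrix $E$ is known and block diagonal. Let $Z_s$ be the set of points within $E$-distance $s$ of $Z$. On $Z_3$ we have
$$|z|=O(\rho),\qquad|\phi_i|=O(\rho^2),\qquad\|D^j\phi_i\|_E=O(\rho^j)\quad(2\le j\le p+1).\tag{6}$$

**The preconditioner.** Put $q(h,k)=\frac52(\|h-\bar h\|_E^2-\|k-\bar k\|_E^2)$. Let $C_1\ge1$ be an absolute bound for $|q|$ on $Z$, and call $\eta$ *admissible* if $\eta\ge\Delta/(20C_1)$. None of the constants so far depends on $c_0$. We can therefore choose $c_0$ so that $\rho^4/\eta\le\rho^{p+1}/\eta$ is below any prescribed constant for all admissible $\eta$.

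For such $\eta$ define
$$\Sigma_i(z)=\operatorname{diag}\big(D^2_{hh}\phi_i,\,-D^2_{kk}\phi_i\big)+\eta E,\qquad A_i(z)=D^2_{hk}\phi_i,\qquad B=\Sigma_0(\bar z)+\Sigma_1(\bar z).$$
A product with $B$ costs $O(1)$ queries. We write $\|A_i\|_B$ for the norm of the bilinear form $A_i$ with respect to $\|\cdot\|_B$.

**Lemma 9 (Stability).** We have $\eta E\preceq B\preceq O(\kappa\eta)E$. For $z,z'\in Z_2$,
$$\Sigma_i(z)\asymp\Sigma_i(\bar z),\qquad\|A_i(z)-A_i(z')\|_B=O\big(\|z-z'\|_B/\sqrt\eta\big).$$

*Proof.* By Lemma 2a and (6), the blocks $D^2_{hh}\phi_i$ and $-D^2_{kk}\phi_i$ are at least $-O(\rho^2)I\succeq-O(\rho^4)E$. Hence $\Sigma_i\succeq\frac\eta2E$ on $Z_3$. The upper bound on $B$ follows from (6).

Fix $w$ and let $\sigma(z)=w^\top\Sigma_i(z)w$. We claim that
$$|D\sigma(z)[e]|\le2\sigma(z)\qquad(z\in Z_2,\ \|e\|_E=1).\tag{7}$$
For $p=2$, the left side is $O(\rho^3)\|w\|_E^2\le\sigma(z)$. For $p=3$, the claim follows from
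$$0\le\sigma(z\pm e)\le\sigma(z)\pm D\sigma(z)[e]+O(\rho^4)\|w\|_E^2.$$
Integrating (7) along segments of $Z_2$ shows that $\Sigma_i(z)\asymp\Sigma_i(\bar z)$.

A derivative of $A_i$ is the sum of a derivative of $D^2_{hh}\phi_i$ in a $k$-direction and a derivative of $D^2_{kk}\phi_i$ in an $h$-direction. By (7), each is at most a constant times the product of two $B$-norms and one $E$-norm. Since $\|\cdot\|_E\le\|\cdot\|_B/\sqrt\eta$, the last claim follows. $\blacksquare$

### A.3 Curvature bounds the coupling

**Lemma 10.** Let $\eta$ be admissible, and let $z=(h,k)\in Z$ satisfy $|\phi_0(z)|+|\phi_1(z)|+\Delta=O(\eta)$. For every $w$ orthogonal to $h$ and $h^\circ$, and every $k'$,
$$|A_i(z)[w,k']|=O(r^{-2})\,\|w\|_B\|k'\|_B,\qquad i=0,1.$$

*Proof.* If $r\le C_2\rho$, for a large constant $C_2$, then (6) already gives $\|A_i\|_B=O(\rho^2/\eta)=O(\rho^{-2})=O(r^{-2})$. Otherwise the points $x_i=x_i(h)$ are at distance $\ell\asymp\theta|h^\circ-h|\asymp r$, and $\rho\le\ell\le1$.

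Let $\|w\|_B,\|k'\|_B\le\sqrt\eta$ with $w\ne0$. Both vectors then have $E$-norm at most $1$ and length at most $\rho$. We will apply Lemma 3 to
$$F=\nu(k+k')\,f(\cdot,\pi(k+k')).$$

*Condition 1.* With $t$ as in Appendix A.2, let
$$g(y)=(1-t)f(x_0,y)+tf(x^\circ,y)-f(x_1,y),\qquad j(s)=\nu(k+sk')\,g(\pi(k+sk')).$$
Convexity gives $j\ge0$ on $[-1,1]$. The hypothesis and (1) give $j(0)=O(\eta)$.

The first two terms of $g$ are g-concave. Applying Lemma 2a to $g$ and to $f(x_1,\cdot)$, and then Lemma 9 and (6), we get
$$j''\le-\frac{D^2_{kk}\phi_1[k',k']}{\nu(h^1)}+O(\rho^2)\big(|\phi_1|+j\big)\le O(\eta)+O(\rho^2)\,j .$$
Therefore
$$j(s)\le j(s)+j(-s)\le2j(0)+O(\eta)+O(\rho^2)\max_{[-1,1]}j,$$
and so $j(1)=O(\eta)$.

Parametrize $[x_0,x^\circ]$ by $[0,1]$. The secant of $F$ minus $F$ is concave, vanishes at $1$, and equals $j(1)$ at $t$. On $[0,t]$ it is thus at most $j(1)/(1-t)$. The secant over $[0,t]$ lies below the secant over $[0,1]$. So Condition 1 holds with $J=O(\eta)$.

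*Conditions 2 and 3.* Take $e=(0,w)/|w|$, which is orthogonal to $x_0$ and $x_1$, and take $s_0=|w|/2$. Then
$$\phi_i(h+\tau w,k+k')=\nu(h^i)\sqrt{1+Ks^2}\,F_i(s),\qquad s=\tau\,\frac{(1-i\theta)|w|}{\nu(h^i)},$$
and $|s|\le s_0$ implies $|\tau|\le1$. By (6), $s_0^2|F_i|=O(\rho^4)=O(\eta)$, which is Condition 3. It follows that the factor $\sqrt{1+Ks^2}$ changes the values by $O(\eta)$, and it does not change the derivative at $0$. By Lemma 9, the second derivative of the left side in $\tau$ is at most $O(\|w\|_B^2)=O(\eta)$. This gives Condition 2.

Lemma 3 now yields $|D_h\phi_i(h,k+k')[w]|=O(\eta/r^2)$. The same holds with $0$ in place of $k'$. By Lemma 9, the difference of these two derivatives is $A_i(z)[w,k']+O(\eta)$. Homogeneity finishes the proof. $\blacksquare$

### A.4 A preconditioned solver

We say that $z^*\in Z$ *solves* an operator $V$ if $\langle V(z^*),z-z^*\rangle\ge0$ for all $z\in Z$. The next lemma combines an accelerated scheme in the style of [CLO17] with Tseng's splitting [Tse00].

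**Lemma 11.** Let $V$ be $\Omega(1)$-strongly monotone in $\|\cdot\|_B$ on $Z$, with solution $z^*$, and let each evaluation of $V$ cost $O(1)$ queries. Let $S$ be a known skew-symmetric matrix and let $z_0\in Z$. Suppose that $V-S$ is $\Gamma$-Lipschitz from $\|\cdot\|_B$ to its dual norm on
$$\{z\in Z:\|z-z^*\|_B\le2\|z_0-z^*\|_B\},$$
where $\Gamma\ge1$. Then $z^*$ can be computed from $z_0$ with $\widetilde O(\Gamma\sqrt\kappa)$ queries.

*Proof.* We first show that an affine operator $\nabla G+S'$ can be solved with $\widetilde O(\sqrt\kappa)$ queries. Here $G$ is a quadratic with Hessian $B$ and a known linear term, and $S'$ is a known skew-symmetric matrix. Let $u^*$ be the solution.

Take $\Lambda=O(\kappa\eta)$ with $B\preceq\Lambda E$. Put $\alpha_t=t/(2\Lambda)$, $\bar\alpha_t=\sum_{s\le t}\alpha_s$ and $\tau_t=\alpha_t/\bar\alpha_t$, so that $\Lambda\alpha_t^2\le\bar\alpha_t$. Starting from $u_0=\bar u_0\in Z$, repeat:

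1. set $m_t=(1-\tau_t)\bar u_{t-1}+\tau_tu_{t-1}$;
2. let $u_t$ solve the explicit operator $u\mapsto\alpha_t(\nabla G(m_t)+S'u)+E(u-u_{t-1})$;
3. set $\bar u_t=(1-\tau_t)\bar u_{t-1}+\tau_tu_t$.

Smoothness and convexity give
$$\bar\alpha_tG(\bar u_t)\le\bar\alpha_{t-1}G(\bar u_{t-1})+\alpha_tG(u^*)+\alpha_t\langle\nabla G(m_t),u_t-u^*\rangle+\tfrac12\|u_t-u_{t-1}\|_E^2 .$$
By skew-symmetry, $\langle S'u_t,u_t-u^*\rangle=\langle S'u^*,u_t-u^*\rangle$. Combining these facts with the definition of $u_t$, we find that
$$\bar\alpha_t\big(G(\bar u_t)-G(u^*)+\langle S'u^*,\bar u_t-u^*\rangle\big)+\tfrac12\|u_t-u^*\|_E^2$$
does not increase. The expression in parentheses is at least $\frac\eta2\|\bar u_t-u^*\|_E^2$. So $O(\sqrt\kappa)$ steps halve the distance to $u^*$, and we restart.

Now let $W=V-S$ and $\gamma=1/(2\Gamma)$. Given $z$, let $w$ solve $u\mapsto B(u-z)+\gamma W(z)+\gamma Su$. Let $z^+$ be the $B$-projection onto $Z$ of
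$$v=w-\gamma B^{-1}(W(w)-W(z)).$$
Both steps are affine problems of the kind above.

Resolvents are nonexpansive, so $\|w-z^*\|_B\le\frac32\|z-z^*\|_B$. Hence the Lipschitz bound applies as long as $\|z-z^*\|_B\le\|z_0-z^*\|_B$. The definition of $w$ gives
$$\langle z-v,w-z^*\rangle_B\ge\gamma\langle V(w),w-z^*\rangle\ge\Omega(\gamma)\|w-z^*\|_B^2.$$
Since $\|v-w\|_B\le\frac12\|z-w\|_B$, we conclude that
$$\|z^+-z^*\|_B^2\le\|z-z^*\|_B^2-\tfrac34\|z-w\|_B^2-\Omega(\gamma)\|w-z^*\|_B^2\le(1-\Omega(\gamma))\|z-z^*\|_B^2.\qquad\blacksquare$$

### A.5 Proof of Proposition 5

Start with $\eta=\max\{\rho^2,\Delta\}$ and consider two games on $Z$:
$$\Psi_+=4\phi_0+\phi_1+\eta q,\qquad\Psi_-=\phi_0+4\phi_1+\eta q.$$
By Lemma 9, both are $\Omega(1)$-strongly convex-concave in $\|\cdot\|_B$. Compute their saddle points $z_\pm=(h_\pm,k_\pm)$ and their values $v_\pm$. There are three cases.

* If $v_+\ge C_1\eta-\Delta/4$, then $(4\phi_0+\phi_1)(\cdot,k_+)\ge-\Delta/4$ on $U$. By (4), the point $\pi(k_+)$ completes a reply at $c_x$.
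* If $v_-\le-C_1\eta+\Delta/4$, then $\min_i\phi_i(h_-,\cdot)\le\Delta/20$ on $U'$. The points $x_0(h_-),x_1(h_-)$ complete a reply at $c_y$.
* Otherwise, halve $\eta$ and repeat, starting the solver at $z^\times=(h_+,k_-)$.

**Consequences of the third case.** Put $m=2C_1\eta-\Delta/4$. At $z^\times$, the saddle inequalities give $4\phi_0+\phi_1\le m$ and $\phi_0+4\phi_1\ge-m$. Hence $\phi_0\le m/3$ and $\phi_1\ge-m/3$. With (5),
$$-m/3\le\phi_1\le\alpha\phi_0+\Delta/50\le\alpha m/3+\Delta/50 .$$
It follows that $m\ge-\Delta/25$, and therefore
$$\Delta\le10C_1\eta,\qquad|\phi_0(z^\times)|+|\phi_1(z^\times)|=O(\eta).\tag{8}$$
In particular, $\eta/2$ is admissible, and the loop ends after logarithmically many halvings.

By (8), both $v_+-\Psi_+(z^\times)$ and $\Psi_-(z^\times)-v_-$ are at most $O(\eta)$. Strong concavity and strong convexity then give $\|z_\pm-z^\times\|_B=O(\sqrt\eta)$.

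Halving $\eta$ changes $B$ by at most a factor of $3$. It changes the operators $V_\pm=(\nabla_h\Psi_\pm,-\nabla_k\Psi_\pm)$ by $O(\sqrt\eta)$ in the dual norm. By strong monotonicity, the new saddle points are also within $B$-distance $O(\sqrt\eta)$ of $z^\times$.

**Cost.** For the first value of $\eta$, we have $\|A_i\|_B=O(\rho^2/\eta)=O(1)$ on $Z$. Lemma 11 applies with $S=0$ and $\Gamma=O(1)$.

For each later value, (8) allows us to apply Lemma 10 at $z^\times$. Let $P$ be the $B$-orthogonal projection onto the vectors $w$ with $\langle w,h_+\rangle=\langle w,h^\circ\rangle=0$. The map $I-P$ has rank at most two. It can be computed by solving two linear systems in $B$, with $\widetilde O(\sqrt\kappa)$ queries.

Let $A=D^2_{hk}\Psi_\pm(z^\times)$. Let $S$ be the skew-symmetric operator of the bilinear game $(w,k')\mapsto A[(I-P)w,k']$. Two Hessian-vector products determine it. The remaining form $A[Pw,k']$ has $B$-norm $O(r^{-2})$ by Lemma 10.

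By Lemma 9, $V_\pm-S$ is thus $O(r^{-2})$-Lipschitz on the points of $Z$ within $B$-distance $O(\sqrt\eta)$ of $z^\times$. Lemma 11 computes the new saddle points with $\widetilde O(\sqrt\kappa/r^2)$ queries. $\blacksquare$

## Appendix B. Lower bounds. Proof of Theorem 7

### B.1 A smooth total variation penalty

Fix integers $m,N\ge1$ and put $T=mN$. For $z,\xi\in\mathbb R^{m+1}$, indexed from $0$ and with $z_{m+1}=0$, define
$$\mathcal T(z)=1+\sum_{j=0}^m|z_j-z_{j+1}|+\frac{\|z\|_1}m,\qquad\Phi_0(\xi)=\min_z\big\{|\xi-z|^2+\mathcal T(z)^2\big\}.$$
The function $\Phi_0$ is a Moreau envelope, so its gradient is $2$-Lipschitz. Also, $\sqrt{\Phi_0}$ is convex, $\Phi_0\ge\Phi_0(0)=1$, and $\Phi_0(2\xi)\le4\Phi_0(\xi)$.

Fix an even function $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. Let the random vector $w$ have density $\Xi^2$, where $\Xi(w)=\prod_j\sqrt m\,\chi(mw_j)$. Put $\Phi(\xi)=\mathbb E\,\Phi_0(\xi+w)$.

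**Lemma 12.** The function $\Phi$ is smooth and has the following properties.

a) $\Phi_0\le\Phi\le\Phi_0+2$, $\sqrt\Phi$ is convex, and $|\langle\nabla\Phi(\xi),\xi\rangle|=O(\Phi(\xi))$.

b) $\|D^j\Phi\|=O_j(m^{j-2})$ for $j\ge2$.

c) If $\xi_j=0$ for all $j\ge j_0$, then $\partial_j\Phi(\xi)=0$ for all $j\ge j_0$.

*Proof.* a) The two inequalities follow from Jensen's inequality, smoothness and $|w|^2\le2$. The function $\sqrt\Phi$ is an $L^2$ norm of nonnegative convex functions, so it is convex. The last bound follows from
$$\Phi(\xi)-\Phi(0)\le\langle\nabla\Phi(\xi),\xi\rangle\le\Phi(2\xi)-\Phi(\xi).$$

b) Let $e$ be a unit vector. By Plancherel's theorem, $\|\partial_e^l\Xi\|_2^2=m^{2l}\,\mathbb E(\sum_je_j\zeta_j)^{2l}$. Here the $\zeta_j$ are independent copies of a fixed symmetric variable with finite moments of all orders. Expanding the power shows that the expectation is $O_l(1)$. By the Leibniz rule and Cauchy–Schwarz, $\|\partial_e^l(\Xi^2)\|_1=O_l(m^l)$. Now place two derivatives on $\Phi_0$ and the other $j-2$ on the density, and polarize.

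c) Given $z$, let $z'$ be obtained by setting its coordinates from $j_0$ on to zero. This does not increase the total variation, so $\mathcal T(z)^2\ge\mathcal T(z')^2+\frac2m\|z-z'\|_1$. Since $\|w\|_\infty\le1/m$, we also have
$$|\xi+w-z|^2\ge|\xi+w-z'|^2-\tfrac2m\|z-z'\|_1+|z-z'|^2 .$$
So the minimizer defining $\Phi_0(\xi+w)$ satisfies $z=z'$. For $j\ge j_0$ this gives $\partial_j\Phi_0(\xi+w)=2w_j$, which has mean zero. $\blacksquare$

For $u,v\in\mathbb R^{T+1}$, put
$$\beta(u,v)=v_0-u_0+\sum_{i=1}^T(u_{i-1}v_i-v_{i-1}u_i),$$
$$\Theta(u)=N\sum_{i=1}^T(u_i-u_{i-1})^2+\Phi(u_0,u_N,\dots,u_{mN}).$$
Then $\beta(u,\mathbf 1)=1-u_T$ and $\Theta(\mathbf 1)\le18$. Moreover, $\sqrt\Theta$ is convex and $|\langle\nabla\Theta(u),u\rangle|=O(\Theta(u))$.

**Lemma 13.** $|u_0|+|v_0|+|\beta(u,v)|=O(\Theta(u)+\Theta(v))$.

*Proof.* Put $P_i=(u_i,v_i)\in\mathbb R^2$, so that the sum in $\beta$ is $\sum_i P_{i-1}\wedge P_i$. On the first block of $N$ links,
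$$\Big|\sum_{i=1}^NP_{i-1}\wedge P_i-P_0\wedge P_N\Big|=\Big|\sum_{i=1}^N(P_{i-1}-P_0)\wedge(P_i-P_{i-1})\Big|\le N\sum_{i=1}^N|P_i-P_{i-1}|^2 .$$
The same holds on the other blocks.

With $\xi_j=u_{jN}$ and $\xi'_j=v_{jN}$, it remains to bound the skew form $\beta_0(\xi,\xi')=\sum_{j=0}^m\xi'_j(\xi_{j-1}-\xi_{j+1})$, where $\xi_{-1}=\xi_{m+1}=0$. We have
$$|\beta_0(\xi,\xi')|\le2|\xi||\xi'|,\qquad|\beta_0(\xi,\xi')|\le3\,\mathcal T(\xi)\|\xi'\|_\infty,\qquad\|\xi\|_\infty\le\mathcal T(\xi).$$
Write $\xi=z+(\xi-z)$, with $z$ the minimizer defining $\Phi_0(\xi)$, and do the same for $\xi'$. This gives $|\beta_0(\xi,\xi')|\le6\sqrt{\Phi_0(\xi)\Phi_0(\xi')}$ and $|\xi_0|\le\sqrt{2\Phi_0(\xi)}$, and likewise for $\xi_0'$. The lemma follows because $1\le\Phi_0\le\Phi$. $\blacksquare$

### B.2 The hard payoff

Identify a point near $(1,0)$ with its last $n$ ambient coordinates $x$. For $|x|\le1/2$, unit-speed geodesics satisfy $\ddot x=-Kx$ and $\frac12\le|\dot x|^2\le2$.

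Let $C\ge1$ be an absolute constant chosen below. Set $R_0=1/(8\sqrt C)$ and $\delta_0=R_0/2$. The sets $X=\{|x|\le R_0\}$ and $Y=\{|y|\le R_0\}$ are Riemannian balls. Points of $X^+$ and $Y^+$ have norm less than $2R_0$.

Let $\omega_i=1$ if $N$ divides $i$, and $\omega_i=1/N$ otherwise. Let $\omega=\sum_{i=0}^T\omega_i\le2m+1$. Given orthonormal vectors $e_0,\dots,e_T\in\mathbb R^n$, put
$$u_i=\frac{\sqrt{\omega/\omega_i}}{R_0}\langle e_i,x\rangle,\qquad v_i=\frac{\sqrt{\omega/\omega_i}}{R_0}\langle e_i,y\rangle .$$
Note that $v=\mathbf 1$ for some $y^\sharp\in Y$. With $\Sigma=\Theta(u)+\Theta(v)$, define
$$G(x,y)=29\,\beta(u,v)+\Theta(u)-\Theta(v)+C\,\Sigma\cdot(|x|^2-|y|^2),\qquad f=\varepsilon G .$$
In these coordinates $G(x,y)=-G(y,x)$.

**Convexity.** On $X^+\times Y^+$, the factor $W=1+C(|x|^2-|y|^2)$ lies in $[\frac12,\frac32]$. Regard $\Theta=\Theta(u)$ as a function of $x$. Convexity of $\sqrt\Theta$ means that $D^2\Theta[e,e]\ge D\Theta[e]^2/(2\Theta)$. Hence
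$$D_x^2G[e,e]=W\,D^2\Theta[e,e]+4C\,D\Theta[e]\langle x,e\rangle+2C\Sigma|e|^2\ge\big(2C\Sigma-16C^2|x|^2\Theta\big)|e|^2\ge C\Sigma|e|^2 .$$
By Lemmas 12 and 13,
$$|\langle\nabla_xG,x\rangle|=\big|29(\beta-v_0)+W\langle\nabla\Theta(u),u\rangle+2C\Sigma|x|^2\big|\le C'\Sigma ,$$
for an absolute constant $C'\ge1$ that does not depend on $C$. Choose $C=2C'$. The second derivative of $G(\cdot,y)$ along a unit-speed geodesic is then
$$D_x^2G[\dot x,\dot x]-K\langle\nabla_xG,x\rangle\ge0$$
for either sign of $K$. By antisymmetry, $G(x,\cdot)$ is g-concave.

**Smoothness.** The map $x\mapsto u$ has norm $O(\sqrt{mN})$, and the map $x\mapsto(u_{jN})_j$ has norm $O(\sqrt m)$. By Lemma 12, the derivatives of $G$ up to order $p+1$ are
$$O_p\big(mN^2+m^{(3p-1)/2}\big).$$
The same bound holds along geodesics. Let $\Upsilon=c_pL/\varepsilon\ge1$, and take
$$m=\lfloor\Upsilon^{2/(3p-1)}\rfloor,\qquad N=\lfloor\sqrt{\Upsilon/m}\rfloor .$$
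For small $c_p\le1$ we obtain $f\in\mathcal F_p(L)$ and $\frac14\Upsilon^{\frac12+\frac1{3p-1}}\le T\le L/\varepsilon$.

**Resisting oracle.** Regard $G$ as a function of $u$, $v$, $|x|^2$ and $|y|^2$. Suppose that $u_i=v_i=0$ for all $i\ge t$. By Lemma 12c, the partial derivatives in $u_i$ and $v_i$ then vanish for all $i>t$. The oracle's answer therefore depends only on the query and on $e_0,\dots,e_t$.

Consider an algorithm that makes $T$ queries, numbered $0,\dots,T-1$, and treat its output as query $T$. After seeing query $t$, choose $e_t$ orthogonal to the earlier $e_i$ and to both components of all queries so far. This is possible because $n\ge3T+3$. All the answers are consistent with the final $f$, and the output $(x,y)$ has $u_T=0$. Consequently,
$$\operatorname{Gap}(x,y)\ge\varepsilon\big(G(x,y^\sharp)-G(y,y)\big)=\varepsilon\big(29+W\Theta(u)-(2-W)\Theta(\mathbf 1)\big)\ge2\varepsilon.\qquad\blacksquare$$

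In Euclidean space no repair is needed. The same argument with $f=2\varepsilon\beta$, $N=1$ and $m\asymp L/\varepsilon$ recovers the known $\Omega(L/\varepsilon)$ bound under Definition 1, for every $p$.

## Appendix C. Geometric results. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** a) Write $\pi(h+sw)=\gamma(t(s))$ for a unit-speed geodesic $\gamma$, and let $\nu=\nu(h+sw)$. The vector $\nu\,\gamma(t)$ is affine in $s$, so
$$0=(\nu\gamma)''=(\nu''-K\nu t'^2)\,\gamma+(2\nu't'+\nu t'')\,\dot\gamma .$$
Both coefficients must vanish. For $\varphi=F\circ\gamma$ this gives $(\nu\,\varphi(t))''=\nu t'^2(\ddot\varphi+K\varphi)$, as claimed.

b) At any point $P$, polarization shows that the derivatives of $f\circ\operatorname{Exp}_P$ at $0$ of orders $1,\dots,p+1$ are $O(1)$. A unit-speed line in the coordinates $(h,k)$ corresponds to a pair of reparametrized geodesics. By part a), each parameter satisfies $t'=\text{const}/\nu^2$, so its derivatives are $O(1)$. The chain rule bounds the derivatives of $f$ along the line, and polarization gives the first claim. The Leibniz rule gives the second. $\blacksquare$

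**Proof of Lemma 3.** We rotate the segment about two different pivots. Let $m\in[x_0,x_1]$ be at distance $a_i$ from $x_i$, where $(a_0,a_1)$ is $(\ell/3,2\ell/3)$ or $(2\ell/3,\ell/3)$. For $\sigma=\pm s_0/(2\ell)$, put
$$\sigma_0=\sigma\operatorname{sn}a_0,\qquad\sigma_1=-\sigma\operatorname{sn}a_1 .$$
Then $|\sigma|\le1/4$ and $|\sigma_i|\le s_0$. The identity
$$\operatorname{sn}(a_1)(x_0+\sigma_0e)+\operatorname{sn}(a_0)(x_1+\sigma_1e)=\operatorname{sn}(\ell)\,m$$
shows that $m$ lies on $[x_0^{\sigma_0},x_1^{\sigma_1}]$.

The new distances $a_i'=d(m,x_i^{\sigma_i})$ satisfy $\operatorname{cs}a_i'=\operatorname{cs}(a_i)/\sqrt{1+K\sigma_i^2}$. Equivalently, $\operatorname{tn}a_i'=\mu\operatorname{tn}a_i$ with $\mu=\sqrt{1+\sigma^2}$. Hence
$$\frac{a_i'}\mu=\int_0^{\operatorname{tn}a_i}\frac{du}{1+K\mu^2u^2}=a_i\big(1+O(\sigma^2\ell^2)\big),\qquad\text{so}\qquad\frac{a_i'}{a_0'+a_1'}=\frac{a_i}\ell+O(s_0^2).$$
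Convexity along the rotated segment, together with Conditions 1 and 3, gives
$$\frac{a_1}\ell F_0(0)+\frac{a_0}\ell F_1(0)-J\le F(m)\le\frac{a_1}\ell F_0(\sigma_0)+\frac{a_0}\ell F_1(\sigma_1)+O(J).$$
Apply Condition 2 with both signs of $\sigma$. Since $|\sigma|a_0a_1/\ell=s_0/9$, we obtain
$$s_0\Big|\frac{\operatorname{sn}a_0}{a_0}F_0'(0)-\frac{\operatorname{sn}a_1}{a_1}F_1'(0)\Big|=O(J).$$

Let $P=\operatorname{sn}(\ell/3)/(\ell/3)$ and $Q=\operatorname{sn}(2\ell/3)/(2\ell/3)=P\operatorname{cs}(\ell/3)$. The two pivots show that both $PF_0'(0)-QF_1'(0)$ and $QF_0'(0)-PF_1'(0)$ are $O(J/s_0)$. In flat space these two linear forms would coincide. Here their determinant has absolute value
$$|P^2-Q^2|=P^2\operatorname{sn}^2(\ell/3)\asymp\ell^2 .$$
Solving the system gives $s_0|F_i'(0)|=O(J/\ell^2)$. $\blacksquare$
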